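# Lower bounds for the minimum toll booth problem on random grid networks

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper bounds from below the number of toll booths needed to induce the system optimal flow under quartic BPR travel times. In any network and for almost all data, this number is at least the sum, over the used arcs, of the elasticity of the optimal arc flow with respect to the arc's own capacity. The bound is applied to large, sufficiently loaded square grids with many uniformly random origin-destination pairs, whose free-flow times and capacities are uniform on $[1,1+\delta]$. For every fixed $\delta>0$, a constant fraction of the arcs need booths with high probability. This fraction approaches $3/4$ when $\delta$ is small, and no grid needs more. Thus the slope scaling heuristic of Bai, Hearn and Lawphongpanich, run with extreme solutions of its linear programs, is within a constant factor of optimal on these networks. The factor tends to one as $\delta$ tends to zero.

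**Keywords** Congestion pricing · Minimum toll booth problem · Random networks · Lower bounds

## 1 Introduction

Tolls can lead selfish travelers to the routes that minimize total delay, but every collection point is costly. Marginal social cost pricing (MSCP) needs a booth on every used arc. Hearn and Ramana [8] asked for tolls that produce the same flow with the fewest booths, and called this the minimum toll booth problem (MINTB). Bai et al. [1] proved MINTB NP-hard and combined a dynamic slope scaling procedure (DSSP) with local search. On each of their random grid networks, this heuristic tolled fewer than half as many arcs as MSCP.

It is not known how much further such savings can go. The Lagrangian bound in [1] equals the weak linear programming bound, and CPLEX left gaps of 39–49% on the largest grids. Other work concerns exact methods or worst-case complexity. Bai and Rubin [2] solve MINTB with combinatorial Benders cuts. Harks et al. [7] prove APX-hardness for a prescribed flow. Basu et al. [3] show that a factor of 1.1377 is NP-hard for a single origin-destination (OD) pair, and solve the series-parallel case. Rinaldi [10] studies the related problem of placing controllers that can steer a network. We know of no result on the value of MINTB for random networks.

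This paper supplies such results for the travel time functions of [1].

1. In any network and for almost all data, the number of booths is at least the sum of the own-capacity elasticities of the optimal arc flows (Theorem 1).
2. Take a large random square grid with many OD pairs and enough load, with free-flow times and capacities in $[1,1+\delta]$. With high probability, a constant fraction of its arcs need booths (Theorem 2). This covers the parameter ranges of [1].
3. For small fixed $\delta$, nearly three quarters of the arcs of such a grid need booths. The tolls at these booths exceed a constant independent of the grid size (Theorem 3).

The third result is sharp, because one linear program always finds tolls on fewer than three quarters of the arcs. In contrast, a perfectly homogeneous grid with uniform demand needs no tolls at all. An arbitrarily small random perturbation therefore takes a large grid from the best possible case to nearly the worst.

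Several ingredients are borrowed. The relation between BPR travel times and marginal costs also underlies the demand-independent tolls of [6]. The derivative of the optimal flow is classical sensitivity analysis [12]. The equality between a divergence and the dimension of a face is familiar from constrained regression [9]. Lemma 1 adapts the second-order Stein identity of Bellec and Zhang [4] to the uniform distribution.

Section 2 states the problem and the random model. Section 3 derives bounds for general networks, and Sect. 4 constructs trial flows on a grid. Section 5 proves the results on random grids, and Sect. 6 concludes.

## 2 Problem formulation

Consider a weakly connected directed network with $n$ nodes, $m$ arcs and node-arc incidence matrix $A$. OD-pair $k$ has demand $b_k$, and the vector $E_k$ is $1$ at its origin, $-1$ at its destination and $0$ elsewhere. The feasible aggregate flows form the polyhedron
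$$V=\Big\{\sum_k x^k: Ax^k=b_kE_k,\ x^k\ge0\Big\}.$$
As in [1], arc $a$ has free-flow time $F_a>0$, capacity $C_a>0$ and travel time
$$s_a(v_a)=F_a\big(1+1.5(v_a/C_a)^4\big).$$
Its marginal cost is $c_a(v_a)=F_a+G_av_a^4$, where $G_a=7.5F_a/C_a^4$. Note that $5s=c+4F$.

The system optimal flow $\bar v$ is the unique minimizer of $s(v)^Tv$ over $V$. It is characterized by $c(\bar v)^T(v-\bar v)\ge0$ for all $v\in V$. A toll vector $\beta$ is *valid* if $(s(\bar v)+\beta)^T(v-\bar v)\ge0$ for all $v\in V$. By [8], the nonnegative valid tolls are those for which there are potentials $\rho^k$ with
$$s(\bar v)+\beta\ge A^T\rho^k\ \ \forall k,\qquad (s(\bar v)+\beta)^T\bar v=\sum_k b_kE_k^T\rho^k,\qquad \beta\ge0. \tag{1}$$
Let OPT be the least number of nonzero tolls in a solution of (1). The lower bounds below remain true if negative tolls are allowed.

DSSP solves a sequence of linear programs over (1), and the local search in [1] accepts only reductions in the number of booths. Call a solution of (1) *extreme* if it lies on a minimal face. A routine shift of potentials gives the following upper bound.

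**Proposition 1** *An extreme solution of (1) has at most $m-n+1$ positive tolls.*

*Proof* Otherwise the untolled arcs do not connect the nodes. Let $u$ be the indicator vector of one of their components. Then $A^Tu$ is nonzero and is supported on tolled arcs. Hence $(\beta+tA^Tu,\rho^k+tu)$ satisfies (1) for all small $t$ of either sign. This is impossible on a minimal face, where $\beta$ is constant. □

**Random grids.** The nodes are $\{1,\dots,N\}^2$, and adjacent nodes are joined in both directions. Thus $m=4N(N-1)$ and $m-n+1<3m/4$. The following data are independent:

- all $F_a$ and $C_a$, uniform on $[1,1+\delta]$;
- the origins and destinations of $K$ OD-pairs, uniform on the nodes (a pair whose ends coincide carries no traffic);
- the demands $b_k$, uniform on $[b/2,3b/2]$.

Define the *load* $\lambda=bK/N$. We fix $\delta>0$ and let $K$ and $b$ depend on $N$, subject to
$$N\to\infty,\qquad K/N\to\infty,\qquad \lambda\ge\delta^{-1/4}. \tag{2}$$
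The load may stay bounded. The experiments in [1] have $\delta=9$, $b=10$ and $K=n/10$, which on square grids satisfy (2). That paper specifies ranges only, so the uniform distributions are our assumption.

"With high probability" (whp) means with probability tending to one under (2). Terms $o(\cdot)$ are understood in probability.

## 3 Lower bounds for general networks

Fix the demands. Let $L$ be the linear space parallel to the smallest face of $V$ containing $\bar v$, and let $r=\dim L$. Thus $L$ consists of the directions in which $\bar v$ can be moved both ways.

Let $\theta$ stand for one of the vectors $C$ and $F$, with the other held fixed. The flow $\bar v$ is a continuous semialgebraic function of $\theta$. By cell decomposition [5], outside a closed null set it is continuously differentiable and stays locally in the relative interior of one face.

At such a point, restrict attention to the used arcs, since vectors in $L$ vanish on the others. Let the columns of $B$ be a basis of $L$, and let $H=\mathrm{diag}(\partial c_a/\partial v_a)$. The columns of the Jacobian $D\bar v$ lie in $L$. Differentiating $B^Tc(\bar v)=0$ therefore gives
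$$D\bar v=P\,\mathrm{diag}(q),\qquad P=B(B^THB)^{-1}B^TH,\qquad q_a=-\frac{\partial c_a/\partial\theta_a}{H_{aa}}. \tag{3}$$
Entries involving an unused arc are zero. The matrix $Q=H^{1/2}PH^{-1/2}$ is an orthogonal projection of rank $r$. For $\theta=C$ we have $q_a=\bar v_a/C_a$.

We also use a theorem of Stewart [11]: for a fixed $B$ of full column rank, the matrix $P$ in (3) is bounded uniformly over all positive diagonal $H$.

Theorem 1 shows that the number of booths is governed by how strongly traffic responds to capacity.

**Theorem 1** *For any network and demands, and for almost all $(F,C)$,*
$$\mathrm{OPT}\ \ge\ r\ =\sum_{a:\,\bar v_a>0}\frac{\partial\log\bar v_a}{\partial\log C_a}.$$

*Proof* By (3), the sum is the trace of $P$, which is $r$. For a valid $\beta$, both $c(\bar v)$ and $s(\bar v)+\beta$ are orthogonal to $L$. Since $5s=c+4F$,
$$4F+5\beta\perp L. \tag{4}$$
If $\beta$ is supported on a set $S$ with $|S|<r$, then $F$ lies in the proper subspace $L^\perp+\mathbb R^S$. The polyhedron $V$ has finitely many faces and does not depend on $(F,C)$, so only finitely many such subspaces occur. □

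For example, with one OD-pair and every arc used, $r=m-n+1$. Then, for almost all data, every extreme solution of (1) is optimal.

Elasticities are hard to estimate directly. The next lemma replaces them with the correlation between the data and the flows.

**Lemma 1** *Let $\theta$ be uniform on $[1,1+\delta]^m$. Let each $h_a$ be a bounded measurable function of mean zero on $[1,1+\delta]$, and put $\tau_a(t)=-\int_1^th_a$. Let each $\phi_a$ be continuous, piecewise polynomial, and constant near $0$ and near $\infty$. Suppose that always $|h_a(\theta_a)\phi_a(\bar v_a)|\le\kappa_0$ and $|\tau_a(\theta_a)\phi_a'(\bar v_a)q_a|\le\kappa$. Then*
$$\sum_a h_a(\theta_a)\phi_a(\bar v_a)\le\kappa r+\Delta,\qquad\text{where } \mathbb E\Delta^2\le(\kappa_0+\kappa)^2m.$$

*Proof* Define a vector field on the cube by $g_a=\tau_a(\theta_a)\phi_a(\bar v_a)$. We first check that it is Lipschitz. Since $PH^{-1}$ is symmetric,
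$$\partial\bar v_a/\partial\theta_j=-P_{ja}H_{aa}^{-1}\,\partial c_j/\partial\theta_j.$$
By Stewart's theorem and the finiteness of the set of faces, this is bounded wherever $\bar v_a$ is bounded away from zero. So $\phi_a(\bar v_a)$ is continuous and semialgebraic, with a gradient that is bounded almost everywhere. It is therefore Lipschitz, and so is $g$.

Each $\tau_a$ vanishes at both ends of the interval. Two integrations by parts give
$$\mathbb E[\partial_ag_a\,\partial_jg_j]=\mathbb E[\partial_jg_a\,\partial_ag_j]$$
when the factors $\tau_a$ and $\phi_a(\bar v_a)$ are smooth. The Lipschitz case follows by approximation. Hence $\mathbb E(\mathrm{div}\,g)^2=\mathbb E\,\mathrm{tr}\big((Dg)^2\big)$.

Put $d_a=\tau_a\phi_a'q_a$, taking $\phi_a'=0$ at breakpoints. By (3), almost everywhere,
$$\mathrm{div}\,g=-\sum_ah_a\phi_a+\sum_ad_aQ_{aa},$$
$$\mathrm{tr}\big((Dg)^2\big)=\sum_a(h_a\phi_a)^2-2\sum_ah_a\phi_ad_aQ_{aa}+\sum_{a,j}d_ad_jQ_{aj}^2.$$
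We have $Q_{aa}\ge0$ and $\sum_aQ_{aa}=\sum_{a,j}Q_{aj}^2=r\le m$. The result follows with $\Delta=-\mathrm{div}\,g$. □

Theorem 1 leaves open the possibility that most of the required tolls are vanishingly small. The following lemma, proved in the Appendix, addresses this.

**Lemma 2** *For all $\delta,\sigma,\gamma>0$ there is an $\varepsilon>0$ such that the following holds for every network and all demands. Let the $F_a$ and $C_a$ be independent and uniform on $[1,1+\delta]$, and let $m_\sigma$ be the number of arcs with $\bar v_a\le\sigma$. With probability at least $1-2^{-m}$, every valid $\beta$ has $|\beta_a|>\varepsilon$ on at least $r-m_\sigma-\gamma m$ arcs.*

## 4 Trial flows on a grid

Rescale flows by $x=v/\lambda$. The total travel time becomes $1.5\lambda^5\Phi(x)$, where
$$\Phi(x)=\sum_aF_a\big(\mu x_a+C_a^{-4}x_a^5\big),\qquad \mu=\frac{2}{3\lambda^4}\le\delta.$$
Write $\bar x=\bar v/\lambda$. In these units, the expected demand of each ordered pair of nodes is $N^{-3}$.

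### 4.1 Routing plans

A route is *monotone* if it has the fewest arcs among routes with the same ends. A *plan* gives each ordered pair of nodes a distribution on monotone routes. It may depend on $F$ and $C$, but not on the sampled OD-pairs and demands. Applying a plan to the expected demand yields its *mean flow* $y$. Applying it to the sampled demand yields a feasible flow $\hat y$.

A *screenline* is the set of $N$ arcs leading from one column to an adjacent column, or from one row to an adjacent row. The screenlines partition the arcs.

The *basic plan* follows the origin's row and then the destination's column. Let $w$ be its mean flow. An arc between columns $i$ and $i+1$ serves $i\cdot N(N-i)$ ordered pairs, and the count for rows is the same. Thus
$$w_a=i(N-i)/N^2,$$
which is constant on each screenline.

If $\delta=0$ and the demand equals its expectation, then $w$ is optimal by convexity. Travel times are then constant on screenlines, so monotone routes are shortest and no tolls are needed.

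**Lemma 3** *Let $y$ be the mean flow of a plan, with $y\le1$. Then:*

*(a) $\|\hat y-y\|^2=o(m)$ and $\Phi(\bar x)\le\Phi(y)+o(m)$;*

*(b) $\bar x-\hat y$ is a circulation;*

*(c) $p^T(\bar x-y)\ge-o(m)$ for every bounded $p\ge0$ that is constant on screenlines.*

*Proof* Given $F$ and $C$, the value $\hat y_a$ is a sum of independent terms in $[0,1.5N/K]$ with total mean $y_a$. Its variance is at most $1.5N/K$, which tends to zero. For large $N$, also $\mathbb E\exp(\hat y_a)\le\exp(2)$. So every moment of $|\hat y_a-y_a|$ tends to zero, uniformly in $a$. Together with $\Phi(\bar x)\le\Phi(\hat y)$, this proves (a).

Part (b) holds because both flows serve the same demand. A monotone route crosses only the screenlines that its ends force it to cross, and it crosses each once. Hence $p^T(\bar x-\hat y)\ge0$, and (c) follows from (a). □

### 4.2 Cutting corners

A *block* is a unit square of the grid. Two opposite corners of a block are joined by a row-first path and a column-first path, each with two arcs. The difference of their incidence vectors is a circulation, which we call a *flip*. We use three flips per block: SW to NE, NE to SW, and NW to SE.

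All these flips are linearly independent. To see this, take a vanishing combination. Among the blocks with a nonzero coefficient, choose the rightmost one in the highest row. No other such block contains its top or right side. On the arcs right-northbound, top-eastbound, top-westbound and right-southbound, its three flips are
$$(1,-1,0,0),\qquad(0,0,1,-1),\qquad(0,1,0,1).$$
These vectors are independent, which is a contradiction.

The basic plan has too few turns for flips to be useful. The next lemma creates turns while leaving almost all arc flows unchanged. For $0<\alpha\le1/20$, put $\nu=\lceil\alpha N\rceil$. A node is *inner* if it lies in $[3\nu,N+1-3\nu]^2$, and a block is inner if its corners are.

**Lemma 4** *Let $0<t\le\alpha^3/2$ and let $N$ be large. There is a vector $e$ with the following properties.*

*(a) $|e_a|\le32t$ for all $a$. At most $13\alpha m$ arcs have $e_a\neq0$, and all of them have $w_a\ge\alpha/2$.*

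*(b) If $z$ is a combination of flips of inner blocks with coefficients in $[-t,t]$, then $w+e+z$ is the mean flow of a plan.*

*Proof* Call a node *central* if it lies in $[2\nu,N+1-2\nu]^2$. Fix a central node $u$ and one of the four diagonal directions. Consider the path in that direction consisting of $\nu$ horizontal arcs into $u$ followed by $\nu$ vertical arcs out of $u$.

At least $\nu^2$ ordered pairs traverse this whole path under the basic plan. They carry at least $\nu^2/N^3\ge2t/\nu$ units. Move $2t/\nu$ units to the diagonal chain of $\nu$ blocks joining the ends of the path, and split them equally between the two ways around each block. The routes remain monotone. Do this for every central node and every direction. Different choices involve different ordered pairs, because a basic route turns at most once.

Let $e$ be the total change in the mean flow. For a fixed direction, the individual changes are translates of one vector, whose $\ell_1$-norm is at most $8t$. This gives $|e_a|\le32t$.

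That vector sums to zero over the arcs of each compass heading. It is supported within distance $\nu$ of $u$ in each coordinate. If an arc has an inner tail, every translate that touches the arc is present, so $e_a=0$. At most $48\nu N\le13\alpha m$ arcs have other tails. Moreover, $e$ is supported in $[\nu,N+1-\nu]^2$, where $w_a\ge\alpha/2$. This proves (a).

Each inner block lies on $\nu$ chains of each direction. In each direction, $t$ units therefore pass around it on either side. These splits can be changed independently, which proves (b). □

## 5 Results for random grids

### 5.1 Arbitrary spread

Theorem 2 rests on the following observation. The optimal flow costs less than would be possible if it ignored the random data. It must therefore be correlated with the data, and Lemma 1 turns this correlation into booths.

**Theorem 2** *For every $\delta>0$ there is a constant $f(\delta)>0$ such that, under (2), whp $\mathrm{OPT}\ge f(\delta)\,m$.*

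*Proof* Constants in this proof may depend on $\delta$. Put $J_a=C_a^{-4}$, and let $\bar F$ and $\bar J$ be the means of $F_a$ and $J_a$. Define
$$\bar\Phi(x)=\bar F\sum_a(\mu x_a+\bar Jx_a^5).$$
By the law of large numbers, $\Phi(w)=\bar\Phi(w)+o(m)$.

Let $\psi_j$ be the SW-to-NE flip of inner block $j$, and put $X_j=\nabla\Phi(w)^T\psi_j$. For large $N$, the blocks in the middle third of both coordinates are inner, and their arcs have $w_a\ge1/5$. For such a block, conditioning on all data except one of its capacities gives
$$\mathbb E|X_j|\ge5^{-3}\min_u\mathbb E|J_a-u|>0.$$
The $X_j$ are bounded, and each is independent of all but boundedly many others. So whp $\sum_j|X_j|\ge\kappa_1m$, where $\kappa_1>0$ does not depend on $\alpha$.

Apply Lemma 4 with $z=-t\sum_j\mathrm{sign}(X_j)\psi_j$. The mean flow $y=w+e+z$ is at most one, and by Taylor's theorem
$$\Phi(y)\le\Phi(w)-t\kappa_1m+O(\alpha t+t^2)m.$$
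Choose $\alpha$ and then $t$ small. By Lemma 3(a), there is a $\kappa_2>0$ such that whp
$$\Phi(\bar x)\le\bar\Phi(w)-3\kappa_2m. \tag{5}$$
In particular, $\sum_a\bar x_a^5=O(m)$.

For $T>1$, let $x_a$ be $\bar x_a$ truncated to $[1/T,T]$. Then $\Phi(x)\le\Phi(\bar x)+O(m/T)$ and $x_a\ge\bar x_a-\bar x_a^5/T^4$. The gradient $\nabla\bar\Phi(w)$ is bounded, nonnegative and constant on screenlines. Convexity and Lemma 3(c) for the basic plan give
$$\bar\Phi(x)\ge\bar\Phi(w)-O(m/T^4)-o(m).$$
For a large constant $T$, it follows from (5) that whp
$$2\kappa_2m\le\bar\Phi(x)-\Phi(x)=\sum_a(\bar F-F_a)(\mu x_a+\bar Jx_a^5)+\sum_aF_a(\bar J-J_a)x_a^5.$$

Apply Lemma 1 to the first sum with $\theta=F$ and to the second with $\theta=C$, conditioning on the remaining data. In the rescaled units, $|q_a|$ equals
$$\frac{\mu+5J_a\bar x_a^4}{20F_aJ_a\bar x_a^3}\qquad\text{and}\qquad\frac{\bar x_a}{C_a},$$
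respectively. Both are bounded when $\bar x_a\in[1/T,T]$, so $\kappa_0$ and $\kappa$ are constants. Hence $2\kappa_2m\le2\kappa r+o(m)$, and Theorem 1 completes the proof. □

### 5.2 Small spread

For small $\delta$, the optimal flow can be computed to first order, and this yields the sharp constant. Note that $\delta$ stays fixed while the grid grows.

**Theorem 3** *For every $\gamma>0$ there is a $\delta_0>0$ with the following property. For each $\delta\in(0,\delta_0]$ there is an $\varepsilon>0$ such that, under (2), whp every valid toll vector has $|\beta_a|>\varepsilon$ on at least $(3/4-\gamma)m$ arcs. In particular, whp*
$$(3/4-\gamma)m\le\mathrm{OPT}<3m/4.$$

*Proof* The upper bound is Proposition 1. It suffices to prove the lower bound with $16\gamma$ in place of $\gamma$, for $\gamma\le1/10$. We will choose an integer $\ell$, then $\alpha$, then $\delta_0\le1$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

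*Step 1: a trial flow.* Call an inner block *active* if neither its row index nor its column index is a multiple of $\ell$. The active blocks form arc-disjoint rectangular tiles with sides shorter than $\ell$. Let $Z$ be the span of their flips, and let $Z_0$ be the space of all circulations. Since the flips are independent, for large $N$,
$$\big(3/4-O(1/\ell+\alpha)\big)m\le\dim Z\le\dim Z_0<3m/4. \tag{6}$$

Put $W=\mathrm{diag}(w)$. Let $\Pi$ and $\Pi_0$ be the orthogonal projections onto $W^{3/2}Z$ and $W^{3/2}Z_0$. With $\bar\theta=1+\delta/2$, define
$$\xi_a=(C_a-\bar\theta)-\tfrac14(F_a-\bar\theta),\qquad\zeta=W^{5/2}\xi,\qquad z=W^{-3/2}\Pi\zeta.$$
On each tile, $z$ is the image of $W\xi$ under a matrix $P$ of the form (3), with $H=W^3$ and the tile's flips as the columns of $B$. There are finitely many tile shapes, and $|\xi_a|\le\delta$. By Stewart's theorem, the coefficients of the flips in $z$ are at most $\Lambda\delta$ in absolute value, where $\Lambda\ge1$ depends only on $\ell$.

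For small $\delta$, Lemma 4 applies with $t=\Lambda\delta$ and gives a mean flow $y=w+e+z$. We have $|z_a|\le6\Lambda\delta$ and $|y_a-w_a|\le38\Lambda\delta$. Also $y_a=w_a$ unless $w_a\ge\alpha/2$. Hence $w_a/2\le y_a\le1$ for small $\delta$.

*Step 2: the optimum is close to the trial flow.* Since $\mu\le\delta$, Taylor expansion gives, componentwise,
$$\nabla\Phi(y)=p+20W^{3/2}\chi+O(\Lambda^2\delta^2). \tag{7}$$
Here $p_a=\bar\theta\mu+5\bar\theta^{-3}w_a^4$ is constant on screenlines, and
$$\chi=W^{3/2}(y-w)-\zeta=(\Pi-I)\zeta+W^{3/2}e.$$

The entries of $\zeta$ are independent, centered and bounded by $\delta$. So the quadratic form $\|(\Pi_0-\Pi)\zeta\|^2$ has mean at most $\delta^2(\dim Z_0-\dim Z)$ and variance $O(m)$. By Lemma 4(a), $\|W^{3/2}e\|=O(\Lambda\delta\sqrt{\alpha m})$. Using (6), we get whp
$$\|\Pi_0\chi\|=O\big(\ell^{-1/2}+\Lambda\sqrt\alpha\big)\,\delta\sqrt m. \tag{8}$$

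Let $d=\bar x-y$. Lemma 3(c) gives $p^Td\ge-o(m)$. By Lemma 3(a) and (b), $d$ is within distance $o(\sqrt m)$ of $Z_0$. Therefore
$$\chi^TW^{3/2}d\ge-\|\Pi_0\chi\|\,\|W^{3/2}d\|-o(m).$$

For real numbers $u,v\ge0$,
$$u^5-v^5-5v^4(u-v)=(u-v)^2(u^3+2u^2v+3uv^2+4v^3)\ge3v^3(u-v)^2+|u-v|^5.$$
Since $F_aC_a^{-4}\ge1/16$ and $y_a\ge w_a/2$, this inequality and Lemma 3(a) yield
$$o(m)\ge\Phi(\bar x)-\Phi(y)\ge\nabla\Phi(y)^Td+\frac1{50}\Big(\|W^{3/2}d\|^2+\sum_a|d_a|^5\Big).$$
Substitute (7). By Young's inequality, its error term contributes at most $|d_a|^5/50+O(\Lambda^{5/2}\delta^{5/2})$ on arc $a$. Consequently,
$$\tfrac1{50}\|W^{3/2}d\|^2\le20\|\Pi_0\chi\|\,\|W^{3/2}d\|+O(\Lambda^{5/2}\delta^{5/2})m+o(m).$$
Together with (8) and the bound on $e$, this shows that whp
$$\|W^{3/2}(\bar x-w-z)\|=O\big(\ell^{-1/2}+\Lambda\sqrt\alpha+\Lambda^{5/4}\delta^{1/4}\big)\,\delta\sqrt m.$$

Now choose $\ell$, $\alpha$ and $\delta_0$, in that order, so that:

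- the right side above is at most $\gamma^{9/2}\delta\sqrt m$;
- $\dim Z\ge(3/4-\gamma)m$ for large $N$;
- $6\Lambda\delta_0\le\gamma^2$, and the smallness conditions of Step 1 hold.

Let $\mathcal B=\{a:w_a\ge\gamma\}$. For large $N$, this set omits at most $5\gamma m$ arcs. On $\mathcal B$ we have $|z_a/w_a|\le\gamma$, and whp
$$\sum_{a\in\mathcal B}\Big(\frac{\bar x_a}{w_a}-1-\frac{z_a}{w_a}\Big)^2\le\gamma^4\delta^2m. \tag{9}$$

*Step 3: counting booths.* We apply Lemma 1 with $\theta=C$ and the same function $h$ on every arc. Let $h$ equal $-1/(\gamma\delta)$ on the first $\gamma\delta$ of the interval $[1,1+\delta]$, equal $1/(\gamma\delta)$ on the last $\gamma\delta$, and vanish in between. Then $0\le\tau\le1$ and $\mathbb E[h(C_a)\xi_a]=1-\gamma$.

For $a\in\mathcal B$, let $\phi_a$ be $\bar x_a/w_a-1$ truncated to $[-\gamma,\gamma]$. On the other arcs, let $\phi_a=0$. Wherever $\phi_a'\ne0$, we have $|\tau\phi_a'q_a|\le\bar x_a/(w_aC_a)\le1+\gamma$. Lemma 1 therefore gives
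$$Y:=\sum_{a\in\mathcal B}h(C_a)\phi_a\le(1+\gamma)r+o(m).$$

Compare $Y$ with $Y_0=\sum_{a\in\mathcal B}h(C_a)z_a/w_a$. Truncation does not increase the distance to $z_a/w_a$. So (9) and the Cauchy–Schwarz inequality give $|Y-Y_0|\le\gamma m$. Since $z_a/w_a=w_a^{-5/2}\sum_j\Pi_{aj}w_j^{5/2}\xi_j$,
$$\mathbb EY_0=(1-\gamma)\sum_{a\in\mathcal B}\Pi_{aa}\ge(1-\gamma)(\dim Z-5\gamma m)\ge(3/4-7\gamma)m.$$
Different tiles contribute independent bounded terms to $Y_0$, so $Y_0=\mathbb EY_0+o(m)$. It follows that whp $r\ge(3/4-9\gamma)m$.

Finally, $\lambda\ge1$, so an arc of $\mathcal B$ with $\bar v_a\le\gamma/2$ contributes at least $0.16$ to (9). There are at most $\gamma m$ such arcs, and hence $m_{\gamma/2}\le6\gamma m$. Lemma 2 with $\sigma=\gamma/2$ now gives the bound $(3/4-16\gamma)m$. □

Combining Theorems 2 and 3 with Proposition 1 bounds what any other method can gain.

**Corollary 1** *Under (2), whp every extreme solution of (1) uses at most $\frac{3}{4f(\delta)}\mathrm{OPT}$ booths. So does the heuristic of [1], if its linear programs return extreme solutions. The constant $f(\delta)$ can be taken to tend to $3/4$ as $\delta\to0$.*

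## 6 Conclusions

On the random grids considered here, no method can improve on the heuristic of [1] by more than a constant factor. When the grid is nearly homogeneous, its first linear program is already nearly optimal. In that case MINTB can save only about a quarter of the booths used by MSCP. Thus the halving observed in [1] does not hold for all random grids.

The grid results are asymptotic, and they concern tolls that induce the system optimal flow exactly. For the range $\delta=9$ used in [1], the proof gives only a very small constant $f(9)$. Finding the true fraction for that range remains open. So does the number of booths needed to obtain most, rather than all, of the reduction in delay.

## Appendix

*Proof of Lemma 2* We work in the coordinates $(F,G)$. Their joint density is at most $\exp(O(m))$, where constants depend only on $\delta$ and $\sigma$. Call an arc *light* if $\bar v_a\le\sigma$.

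Suppose that a valid $\beta$ violates the conclusion. Let $S$ consist of the light arcs and the arcs with $|\beta_a|>\varepsilon$. The vectors of $L$ that vanish on $S$ form a subspace $M$ of dimension at least $\gamma m$. By (4), the orthogonal projection $\Pi_M$ satisfies
$$\|\Pi_MF\|\le\tfrac54\varepsilon\sqrt m. \tag{10}$$
Let $\mathcal E$ be the set of data in the support of the distribution for which (10) holds for some $S$ that contains the light arcs and has $\dim M\ge\gamma m$. It suffices to show that $\mathcal E$ has small volume.

For $u\in[0,1/2]^m$, define a map $T_u(F,G)=(F',G')$. It leaves the light arcs unchanged, and on the other arcs it sets
$$F_a'=F_a-u_a,\qquad G_a'=G_a+u_a/\bar v_a^4.$$
This does not change $c(\bar v)$, so it does not change the optimal flow. Hence $T_u$ is injective. All the sets $T_u(\mathcal E)$ lie in one box of volume $\exp(O(m))$.

The map $T_u$ is semialgebraic, and so is continuously differentiable outside a closed null set. Formula (3) also holds for $\theta=G$ with $F$ fixed, and then $q_a=-\bar v_a/(4G_a)$. The Jacobian determinant of $T_u$ is therefore $\det(I+D_1PD_2)$, where $D_1$ and $D_2$ are nonnegative diagonal matrices. With $D=D_1D_2$, this equals $\det(I+D^{1/2}QD^{1/2})$, which is at least one. Thus $\mathrm{vol}(T_u(\mathcal E))\ge\mathrm{vol}(\mathcal E)$.

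Now fix $(F',G')$. It determines $\bar v$, the space $L$ and the light arcs. If $(F',G')\in T_u(\mathcal E)$, then
$$\|\Pi_M(F'+u)\|\le\tfrac54\varepsilon\sqrt m$$
for one of at most $2^m$ subspaces $M$, each of dimension at least $\gamma m$. For a given $M$, such vectors $u$ lie in the product of a ball of radius $\frac54\varepsilon\sqrt m$ in $M$ and a ball of radius $\sqrt m$ in $M^\perp$. A ball of radius $\sqrt m$ in dimension at most $m$ has volume at most $\exp(O(m))$. For $\varepsilon\le4/5$, the set of all such $u$ therefore has volume at most $\exp(O(m))(5\varepsilon/4)^{\gamma m}$.

By Fubini's theorem,
$$2^{-m}\,\mathrm{vol}(\mathcal E)\le\int_{[0,1/2]^m}\mathrm{vol}(T_u(\mathcal E))\,du\le\exp(O(m))\,(5\varepsilon/4)^{\gamma m}.$$
For $\varepsilon$ small in terms of $\delta$, $\sigma$ and $\gamma$, the probability of $\mathcal E$ is at most $2^{-m}$. □
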